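# Near-Minimax Regret at Every Horizon for Small Assortments Under Markov Chain Choice with Impatient Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer displays at most $K$ of $N$ products to each of $T$ customers, who follow an unknown Markov chain choice (MCC) model. Only purchases are observed. Li et al. (2024) obtained regret $O(\mathrm{poly}(N)T^{2/3}\log T)$ and asked whether the true order is $\sqrt T$. We show that the answer depends on the length of the horizon relative to the catalog. Fix $K\ge2$ and a lower bound $\eta\in(0,3/4]$ on the probability that a customer leaves after meeting an unavailable product. For all $N\ge 8K$ and all $T$, the minimax regret is $\min\{T,\sqrt{NT},N+T^{2/3}\}$ up to logarithmic factors. Thus the $N^2$ parameters of the model cost no more than the $\sqrt{NT}$ known for multinomial logit choice, yet no policy improves on the order $T^{2/3}$ when $N^{3/2}\le T\le N^3$.

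More generally, suppose that a customer accepts at most $L$ products on average, and that she never returns to a visited product with probability at least $\nu$. Under any downward-closed constraint we obtain regret $\tilde O(\mathrm{poly}(K/\nu)\sqrt{NLT})$ without knowing $L$. For long horizons the dependence on $N$, $L$, and $T$ is optimal up to logarithms. The main tool is an exactly unbiased estimator of unobserved substitution, built from nested assortments.

**Keywords:** online learning • assortment planning • Markov chain choice model • minimax regret • unbiased estimation

## 1. Introduction

A recommendation panel shows a handful of items from a large catalog. The value of showing an item depends on what its buyers would have done without it, so a retailer who learns from sales has to learn about substitution. The Markov chain choice (MCC) model of Blanchet et al. (2016) describes substitution with one transition probability for each ordered pair of products. It contains the multinomial logit (MNL) model, but it has about $N^2$ parameters instead of $N$, and its transitions are never observed.

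How much revenue does this flexibility cost during learning? Under the MNL model the minimax regret is $\tilde\Theta(\sqrt{NT})$ (Chen and Wang 2018, Agrawal et al. 2019). For the constrained MCC model, Li et al. (2024) gave an explore-then-commit policy with regret of order $T^{2/3}\log T$ and a coefficient that they report as $O(N^{3.5})$. Treating every assortment as a separate arm gives $O(N^{K/2}\sqrt T)$. Li et al. asked whether $\sqrt T$ is the right order for their model and whether sparse substitution can lower the regret.

For small displays we answer these questions jointly in $N$ and $T$. The joint dependence matters because the $\sqrt T$ regime turns out to begin only at $T\approx N^3$, which for a thousand products is a billion customers.

### 1.1. Key Results and Contributions

Our policy, NestElim, eliminates assortments using experiments on nested subsets. It applies to any feasible family that is closed under removing products and whose members have at most $K$ products.

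i. **The minimax rate for impatient customers.** As in Li et al. (2024), suppose a customer leaves with probability at least $\eta$ at each unavailable product. Fix $\eta\le 3/4$ and a cardinality limit $K\ge2$, and let $N\ge8K$. Arrival probabilities are arbitrary. Up to logarithmic factors, the minimax regret is as follows (Corollary 1).

| Horizon | $T\le N$ | $N\le T\le N^{3/2}$ | $N^{3/2}\le T\le N^3$ | $T\ge N^3$ |
|---|---|---|---|---|
| Minimax regret | $T$ | $N$ | $T^{2/3}$ | $\sqrt{NT}$ |

ii. **Patient customers.** Let $L\ge1$ bound the expected number of products that a customer would buy if each were offered alone. Suppose that a search never returns to a visited product with probability at least $\nu$. Without knowing $L$, NestElim has regret
$$\tilde O\Big(\mathrm{poly}(K/\nu)\big[\sqrt{NT}+\min\{\sqrt{NLT},(LT)^{2/3}\}\big]\Big)$$
at every horizon (Theorem 1). For fixed $K\ge2$ and $\nu$, Theorem 3 matches this bound under a partition constraint whenever $T\ge N^3/L^4$, and under the cardinality constraint whenever $T\ge N^8$. The effective number of unknowns is therefore $NL$.

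iii. **Unbiased estimation of hidden substitution.** We construct an exactly unbiased estimator of the probability that a search passing through product $i$ reaches product $j$. Its second moment is proportional to the demand for $j$ (Lemma 2). The revenue lost in obtaining it does not grow with $N$ or $T$ (Lemma 3).

The dependence on $K$, $\nu$, and $\eta$ is not sharp. In the bound $N+T^{2/3}$, the power of the logarithm grows with $K$. The policy enumerates the feasible assortments, so it runs in polynomial time for fixed $K$.

### 1.2. Literature Review

**1.2.1. Static MCC Assortment Selection.** The unconstrained problem is solvable in polynomial time (Blanchet et al. 2016, Feldman and Topaloglu 2017). When the cardinality limit is part of the input, the problem is APX-hard and has a constant-factor approximation (Désir et al. 2020). Our benchmark is always the exact optimum.

**1.2.2. Parameter Estimation in MCC Models.** Şimşek and Topaloglu (2018) proposed an expectation-maximization method. Gupta and Hsu (2020) identified the model by comparing assortments that differ in one product, and Li et al. (2024) derived concentration bounds for the resulting plug-in estimator. We use the same comparison, but remove the bias of the ratio by random stopping. That device adapts the epochs of Agrawal et al. (2019). Recent work treats experimental design for choice estimation (Yu et al. 2026) and panel data (Akcay et al. 2026).

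**1.2.3. Online Learning for Assortment Optimization.** The closest work is Li et al. (2024). Gallego and Lu (2021) obtained logarithmic regret for the unconstrained MCC model with a known suboptimality gap. Chen et al. (2021) treated nested logit choice. A transition from $T^{2/3}$ to $\sqrt T$ also occurs in sparse linear bandits (Hao et al. 2020), where informative actions are costly. Here it arises because only a limited number of products can have noticeable demand.

We borrow three further techniques. Elimination with optimal designs and robust importance-weighted estimates comes from linear bandits (Lattimore et al. 2020, Camilleri et al. 2021). Lemma 5 is the representative-family bound of Bollobás (1965) and Lovász (1977). The testing argument in Lemma 6 follows Auer et al. (2002).

### 1.3. Organization

Section 2 states the model, Section 3 describes the policy, and Section 4 gives the main results and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes. Throughout, $\mathrm{poly}(\cdot)$ is a polynomial with universal degree and coefficients, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2NT)$.

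## 2. Problem Description and Model Formulation

### 2.1. Assortment Selection Under the MCC Model

The products are $\mathcal N=\{1,\dots,N\}$, with known revenues $r_i\in[0,1]$. State $0$ denotes no purchase and is absorbing. A parameter $\theta=(\lambda,\rho)$ specifies an initial distribution $\lambda$ and a transition matrix $\rho$ on $\mathcal N\cup\{0\}$, with $\rho_{ii}=0$ for $i\in\mathcal N$. Each customer draws an independent path of this chain, which we call her *search path*. When offered $S\subseteq\mathcal N$, she buys the first product of $S$ on her path, if there is one.

Let $\pi(i,S)$ be the probability that she buys $i$. Let $\pi(S)\in\mathbb R^N$ be the vector of these probabilities, and write $\pi(B,S)=\sum_{i\in B}\pi(i,S)$. The expected revenue is $r(S)=r^\top\pi(S)$. Given a feasible family $\mathcal S$, let $S^*$ be a maximizer of $r(S)$ over $\mathcal S$, and let $g(S)=r(S^*)-r(S)$ be the *gap* of $S$.

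### 2.2. Measures of Customer Search

Let $p_j=\pi(j,\{j\})$ be the probability that the search path visits $j$. Let $H_{ij}$ be the probability that a path started at $i$ visits $j$, so $H_{jj}=1$. Let $\nu_j$ be the probability that a path started at $j$ never returns to $j$. For $L\in[1,N]$ and $\nu,\eta\in(0,1]$, define
$$\Theta(L,\nu)=\Big\{\theta:\ \sum_j p_j\le L,\ \ \min_j\nu_j\ge\nu\Big\},\qquad \Theta_\eta=\Big\{\theta:\ \min_{i\in\mathcal N}\rho_{i0}\ge\eta\Big\}.$$
The sum $\sum_jp_j$ is the expected number of distinct products on a search path. Under $\Theta_\eta$, a path survives $t$ transitions with probability at most $(1-\eta)^t$. Hence
$$\Theta_\eta\subseteq\Theta(\min\{N,1/\eta\},\eta).\tag{1}$$
The condition on $\nu$ permits long searches. Every acyclic chain has $\nu=1$. The usual MCC representation of an MNL model has $\nu\ge1/2$ when no product is more attractive than the outside option.

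### 2.3. Online MCC Assortment Optimization Problem

The retailer knows $\mathcal S$, $r$, and $T$, but not $\theta$. In period $t$, a policy $P$ chooses $S_t\in\mathcal S$, possibly at random, using the earlier purchases. Its regret is
$$\mathsf{Reg}_P(T,\theta)=\mathbb E\sum_{t=1}^Tg(S_t).$$
The minimax regret over a class $\Theta$ is $\inf_P\sup_{\theta\in\Theta}\mathsf{Reg}_P(T,\theta)$.

## 3. NestElim Algorithm

### 3.1. Challenges and Overview

We place one condition on the constraints.

**Assumption 1.** *Every member of $\mathcal S$ has at most $K\le N$ products, and every subset of a member is a member.*

Cardinality, capacity, and matroid constraints have this form. For $x\in\mathbb R^N$, define the *residual* of product $j$ by
$$R_j(x)=p_j-\sum_ix_iH_{ij}.\tag{2}$$
Lemma 1 shows that $\pi(S)$ is the unique vector supported on $S$ whose residuals vanish on $S$. Each $R_j$ is affine, which suggests one linear regression per product. If the noise variance in the $j$th regression is proportional to $p_j$, the total work scales as $N\sum_jp_j\le NL$.

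There are two difficulties. First, offering $S$ gives information at the unknown point $\pi(S)$. Substituting an estimate creates a bias, which regression can magnify by the square root of the dimension (Lattimore et al. 2020). Second, removing that bias requires information about $H$, which is obtained by withdrawing products and losing sales.

We handle both with a *nested probe*, which yields an unbiased measurement of $R_j$ at a prescribed point near $\pi(S)$. The probe withdraws popular products only briefly and spends longer on rare ones, whose absence costs little.

### 3.2. Description of NestElim

**3.2.1. Inputs and Initialization.** The policy takes $\nu$ as an input and works in phases with accuracy $\epsilon=1,\frac12,\frac14,\dots$. It keeps a family $\mathcal A$ of *survivors*. For each $S\in\mathcal A$ it keeps a nonnegative estimate $\hat x^S$ of $\pi(S)$, supported on $S$. Initially $\mathcal A=\mathcal S$ and $\hat x^S=0$. Set
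$$\ell=\lceil48(K+4)\log(2NT)\rceil,\qquad \xi=\frac{\nu\epsilon}{24K},\qquad \tau=\frac\xi K,\qquad \gamma=\frac{\xi}{3K\epsilon}.$$
A *median estimate with batch size $n$* averages independent copies of a random variable in $\ell$ batches of size $\lceil n\rceil$ and returns a median of the averages.

**3.2.2. Nested Probe.** A probe is specified by an assortment $S$, a product $j\in S$, and a possibly empty list $i_1,\dots,i_k$ of distinct products in $S\setminus\{j\}$. Let $A_s=\{j,i_1,\dots,i_s\}$, and set $\hat h_j=1$ and $\hat h_0=0$.

For $s=1,\dots,k$, run $2K$ independent *epochs*. An epoch serves customers in pairs. The first customer of pair $t$ is offered $A_s$ and chooses $Z_t$. The second is offered $A_{s-1}$ and chooses $Z'_t$. The epoch ends after the first pair $\sigma$ with $Z_\sigma=i_s$, and it returns
$$U=\sum_{t=1}^{\sigma}\hat h_{Z'_t}-\sum_{t=1}^{\sigma-1}\hat h_{Z_t}.\tag{3}$$
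Every value on the right was fixed before stage $s$. Let $\hat h_{i_s}$ be the average of the $2K$ returned values.

**3.2.3. Estimation.** Each phase has three estimation steps.

*Step 1 (Screening).* The *candidates* are the products that belong to some survivor. For each candidate $j$, offer $\{j\}$ for $\lceil\ell/\tau\rceil$ periods, and let $f_j$ be its purchase frequency. Let $J$ be the set of candidates with $f_j\ge\tau/2$. Put $m=|J|$ and $s_j=2f_j$.

*Step 2 (Residuals).* For each survivor $S$, let $\bar x^S_i=\hat x^S_i\mathbb 1\{\hat x^S_i>2\epsilon\}$ and $\phi_S=(1,(\bar x^S_i)_{i\in J})\in\mathbb R^{m+1}$.

Fix $j\in J$, and let $\mathcal A_j$ be the survivors containing $j$. Choose a distribution $\mu$ on $\mathcal A_j$ such that $\Sigma=\mathbb E_{S\sim\mu}[\phi_S\phi_S^\top]$, with pseudoinverse $\Sigma^+$, satisfies
$$\phi_S\in\mathrm{range}(\Sigma),\qquad \phi_S^\top\Sigma^+\phi_S\le2(m+1)\qquad(S\in\mathcal A_j).\tag{4}$$
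Every finite set of vectors in $\mathbb R^{m+1}$ has such a distribution, even without the factor 2 (Kiefer and Wolfowitz 1960). With that factor, one can be computed in polynomial time (Khachiyan 1996).

To take one *measurement*, draw $S'\sim\mu$ and probe $(S',j)$. The list consists of the support of $\bar x^{S'}$, with $j$ omitted, in decreasing order of $\bar x^{S'}$. Then offer the last set $A_k$ for $1/\epsilon$ periods, record the purchase frequencies $z_i$, and compute
$$Y=\sum_{i\in A_k}(z_i-\bar x^{S'}_i)\hat h_i.\tag{5}$$
For each $S\in\mathcal A_j$, let $\hat R_{S,j}$ be the median estimate of $\phi_S^\top\Sigma^+\phi_{S'}Y$ with batch size $312K^2(m+1)\epsilon s_j/\xi^2$. The same measurements serve all $S\in\mathcal A_j$.

*Step 3 (Correction).* Maintain a table of *measured* pairs $(i,j)\in J^2$ with estimates $\hat H_{ij}$. At the start of this step, it holds only the diagonal entries $\hat H_{jj}=1$. Process the survivors one at a time, sharing the table among them.

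For the current $S$, let $B$ consist of those $i\in S\cap J$ for which $(i,j)$ is measured for every $j\in S\cap J$. Look for $x\ge0$ that agrees with $\bar x^S$ outside $B$ and satisfies
$$\|x-\bar x^S\|_1\le3K\epsilon,\qquad \Big|\hat R_{S,j}-\sum_{i\in B}(x_i-\bar x_i^S)\hat H_{ij}\Big|\le3\xi\quad(j\in S\cap J).\tag{6}$$
This is a linear feasibility problem. If it has a solution, that solution becomes the new $\hat x^S$. Otherwise, perform the following *repair*, recompute $B$, and try (6) again.

1. Offer $S$ for $\lceil\ell/\tau\rceil$ periods and record the purchase frequencies $f'_i$.
2. Choose an unmeasured pair $(i,j)\in(S\cap J)^2$ with $f'_i\ge\tau/2$.
3. List the products $l\in S\setminus\{j\}$ with $f'_l\ge\tau/2$ in decreasing order of $f'_l$.
4. Probe $(S,j)$ repeatedly with this list. Let $\hat H_{ij}$ be the median estimate of $\hat h_i$ with batch size $48s_j/(\tau\gamma^2)$, and mark $(i,j)$ as measured.

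**3.2.4. Elimination and Pacing.** At the end of the phase, keep the survivors that satisfy
$$r^\top\hat x^S\ge\max_{S'\in\mathcal A}r^\top\hat x^{S'}-\epsilon.\tag{7}$$
Before each probe, and before each single period of Step 1, offer any survivor for $1/\epsilon$ periods and ignore the sales. This *pacing* removes the need to know $L$.

**Algorithm 1** (NestElim)

```
Input: feasible family, revenues, horizon T, bound ν.
Set ε = 1, let all feasible assortments survive, set all estimates to 0.
while ε ≥ 1/T and more than one assortment survives do
    Screen the products (Step 1).
    Estimate the residuals (Step 2).
    Correct the estimate of each survivor (Step 3).
    Eliminate by (7) and halve ε.
end while
Offer a survivor to all remaining customers.
```

The policy stops at period $T$ wherever it is. If an instruction cannot be carried out, it offers an arbitrary feasible assortment from then on.

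## 4. Performance Analysis of NestElim

**Theorem 1** (General Upper Bound). *Suppose Assumption 1 holds. For all $T\ge1$, $L\in[1,N]$, and $\theta\in\Theta(L,\nu)$, NestElim has regret at most*
$$\mathrm{poly}(K/\nu)\,\log^2(2NT)\,\Big[\sqrt{NT}+\min\big\{\sqrt{NLT},\,(LT)^{2/3}\big\}\Big].$$
*If every feasible assortment other than $S^*$ has gap at least $\Delta>0$, the regret is also at most $\mathrm{poly}(K/\nu)\,NL\log(2NT)/\Delta$. The policy uses neither $L$ nor $\Delta$.*

The term $\sqrt{NT}$ comes from Step 1. For impatient customers it can be reduced by a preliminary screen, described in Section 4.5.2.

**Theorem 2** (Large Catalogs). *Suppose Assumption 1 holds and $\eta$ is known. Let $d=\lceil\eta^{-1}\log(48K^2T/\eta)\rceil$ and $F=\binom{d+K-1}{K-1}$. For all $\theta\in\Theta_\eta$, NestElim with $\nu=\eta$ and the preliminary screen has regret at most*
$$\mathrm{poly}(K/\eta)\,F^2\log^2(2NT)\,\big(N+T^{2/3}\big).$$

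**Theorem 3** (Lower Bounds). *Let $K\ge2$, $N\ge8K$, $L\in[1,N]$, and $T\ge1$, and let all revenues equal one. There is $c_K>0$, depending only on $K$, with the following properties.*

i. *For some partition of the products into two categories, with at most one product allowed from each, the minimax regret over $\Theta(L,1)$ is at least $c_K\min\{T,\sqrt{NLT},(LT)^{2/3}\}$.*

ii. *Under the constraint $|S|\le K$, the minimax regret over $\Theta_{3/4}$ is at least $c_K\min\{T,\sqrt{NT},N+T^{2/3}\}$.*

iii. *Under the constraint $|S|\le K$, if $T\ge N^8$, the minimax regret over $\Theta(L,1)$ is at least $c_K\sqrt{NLT}$.*

**Corollary 1** (Minimax Rate). *Fix $K\ge2$ and $\eta\in(0,3/4]$. For all $N\ge8K$ and $T\ge1$, under the constraint $|S|\le K$ and with either unit or worst-case revenues, the minimax regret over $\Theta_\eta$ is*
$$\tilde\Theta\big(\min\{T,\ \sqrt{NT},\ N+T^{2/3}\}\big).$$

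The corollary follows from (1), the better of Theorems 1 and 2, the trivial bound $T$, and Theorem 3(ii).

**Remark 1** (On the Assumptions). The constant $\eta$ is the minimal exit probability used by Li et al. (2024), and every parameter space in their Assumption 2 lies in some $\Theta_\eta$. We need no lower bound on arrival probabilities, and $\theta$ need not be identifiable from $\mathcal S$. On the other hand, their analysis permits some families that are not downward closed. Cardinality constraints with $K\ge3$ are covered by both.

**Remark 2** (Sparse Substitution). If substitution is confined to groups of at most $G$ products, then $\sum_jp_j\le G$. Theorem 1 then gives $\tilde O(\mathrm{poly}(K/\nu)\sqrt{NGT})$ without identifying the groups. For fixed $K$ and $\eta$, however, limiting the number of substitutes per product cannot improve the rate. In the instances behind Theorem 3(ii), each product has at most one substitute, known in advance.

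### 4.1. Proof Outline

Section 4.2 shows that small residuals imply accurate choice probabilities. Section 4.3 bounds the second moment and the cost of a probe. Section 4.4 shows that each phase halves the estimation error, and Section 4.5 sums the regret over phases. In the analysis we let customers continue to arrive after period $T$, so that experiments can finish, and count only experiments begun by period $T$.

### 4.2. Balance Equations and Stability

The following facts are elementary potential theory for Markov chains.

**Lemma 1.** *Let $\theta\in\Theta(L,\nu)$ and $A\subseteq S\subseteq\mathcal N$.*

i. *$R_j(\pi(S))=0$ for all $j\in S$.*

ii. *$\pi(i,A)\ge\pi(i,S)$ for $i\in A$. Moreover, both $\sum_{i\in A}[\pi(i,A)-\pi(i,S)]$ and $|r(A)-r(S)|$ are at most $\pi(S\setminus A,S)$.*

iii. *If $x$ is supported on $S$, then $\|x-\pi(S)\|_1\le\frac2\nu\sum_{j\in S}|R_j(x)|$.*

**Proof.** A path that visits $j\in S$ has entered $S$ by that time. The strong Markov property at the first entrance gives $p_j=\sum_{i\in S}\pi(i,S)H_{ij}$, which is (i).

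For (ii), use the same path under both assortments. The purchases differ only if the purchase under $S$ lies in $S\setminus A$.

For (iii), let $Q_{il}$, for $i,l\in S$, be the probability that the first visit to $S$ after time zero by a path started at $i$ is at $l$. The sum $\sum_lQ_{il}H_{lj}$ equals $H_{ij}$ if $i\ne j$, and it equals $1-\nu_j$ if $i=j$. Thus
$$H_{SS}^{-1}=\mathrm{diag}(1/\nu_j)(I-Q),$$
and each row of this matrix has $\ell_1$ norm at most $2/\nu$. By (i), the row vector $(\pi(S)-x)_S^\top H_{SS}$ has entries $R_j(x)$. Multiplying by $H_{SS}^{-1}$ proves (iii). □

### 4.3. Unbiasedness and Cost of a Probe

**Lemma 2** (Unbiased Probe). *Suppose $\pi(i_s,S)>0$ for every listed product. Then*
$$\mathbb E\hat h_i=H_{ij}\quad(i\in A_k),\qquad \mathbb E\sum_{i\in A_k}\pi(i,A_k)\hat h_i^2\le3p_j.$$

**Proof.** Put $W_s=\sum_{i\in A_s}\pi(i,A_s)\hat h_i^2$, so that $W_0=p_j$. Fix a stage $s$ and condition on the earlier stages. Define
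$$y=\pi(i_s,A_s)>0,\qquad q_l=\frac{\pi(l,A_{s-1})-\pi(l,A_s)}{y}\quad(l\in A_{s-1}).$$
By Lemma 1(ii), $q_l\ge0$ and $\sum_lq_l\le1$. Subtracting the equations of Lemma 1(i) for $A_s$ and $A_{s-1}$ gives
$$H_{i_sj}=\sum_{l\in A_{s-1}}q_lH_{lj}.\tag{8}$$

Let $f(l)=\hat h_l$ on $A_{s-1}\cup\{0\}$, and let $f(i_s)=\sum_lq_l\hat h_l$. The definition of $q$ gives $\mathbb Ef(Z_t)=\mathbb Ef(Z'_t)$. By Jensen's inequality $f(i_s)^2\le\sum_lq_l\hat h_l^2$, and therefore
$$\mathbb Ef(Z_t)^2\le\mathbb Ef(Z'_t)^2=W_{s-1}.$$
The variables $D_t=f(Z'_t)-f(Z_t)$ are thus independent, bounded, and centered, with variance at most $2W_{s-1}$. By (3),
$$U-f(i_s)=\sum_{t=1}^\sigma D_t,$$
where $\sigma$ is a stopping time with mean $1/y$. Wald's first and second identities give $\mathbb EU=f(i_s)$ and $\mathrm{Var}(U)\le2W_{s-1}/y$.

The first of these identities, together with (8) and induction on $s$, proves unbiasedness. Because $\hat h_{i_s}$ averages $2K$ epochs, the conditional mean of $W_s$ is
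$$\mathbb Ef(Z_t)^2+y\,\frac{\mathrm{Var}(U)}{2K}\le\Big(1+\frac1K\Big)W_{s-1}.$$
There are fewer than $K$ stages, so $\mathbb EW_k\le e\,p_j\le3p_j$. □

Lemma 2 holds for any order of the list. The order matters only for the cost. Call the list *admissible* if, for every $s$,
$$\pi(i_s,S)\ge\tau/4\qquad\text{and}\qquad\pi(l,S)\le4\pi(i_s,S)\quad(l\in S\setminus A_{s-1}).\tag{9}$$

**Lemma 3** (Cost of a Probe). *If $g(S)\le4\epsilon$ and the list is admissible, the expected regret incurred during the probe is $O(K^4/\nu)$.*

**Proof.** Write $w=\pi(i_s,S)$. Since $\pi(i_s,A_s)\ge w$, stage $s$ lasts at most $4K/w$ periods in expectation. By Lemma 1(ii) and (9), both $A_s$ and $A_{s-1}$ have gap at most $4\epsilon+4Kw$. The expected regret of the stage is therefore at most $4K(16\epsilon/\tau+4K)$. Sum over the stages and use $\epsilon/\tau=24K^2/\nu$. □

### 4.4. Accuracy of a Phase

We use two standard concentration facts. First, let $f$ be the frequency of an event of probability $w$ in at least $\ell/\tau$ independent trials. By Bernstein's inequality,
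$$|f-w|\le\max\{w,\tau\}/4\tag{10}$$
except with probability $2e^{-\ell/48}$. Under (10),
$$f<\tau/2\ \Rightarrow\ w\le\tau,\qquad\quad f\ge\tau/2\ \Rightarrow\ w\ge\tau/4\ \text{ and }\ w/2\le f\le2w.\tag{11}$$

Second, suppose a random variable has second moment at most $v$. By the inequalities of Chebyshev and Hoeffding, its median estimate with batch size $4v/\delta^2$ is within $\delta$ of its mean, except with probability $e^{-\ell/8}$.

Call a frequency in Step 1 or in a repair *accurate* if it satisfies (10). Call $\hat R_{S,j}$ accurate if it is within $\xi$ of $R_j(\bar x^S)$, and call $\hat H_{ij}$ accurate if it is within $\gamma$ of $H_{ij}$.

**Lemma 4.** *As long as all completed estimates are accurate, the following statements hold.*

i. *At the start of each phase, $S^*\in\mathcal A$, and every survivor satisfies $\|\hat x^S-\pi(S)\|_1\le\epsilon$ and $g(S)\le4\epsilon$.*

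ii. *We have $m\le\min\{N,4L/\tau\}$ and $\sum_{j\in J}s_j\le4L$. Every instruction can be carried out, every list is admissible, and a phase has at most $m^2$ repairs.*

iii. *Given the history before its data are collected, each new estimate is inaccurate with probability at most $2e^{-\ell/48}$.*

**Proof.** Statement (i) holds for $\epsilon=1$. We assume it for a phase and follow that phase to its end.

*Screening.* For $j\in J$, (11) gives $p_j\ge\tau/4$ and $p_j\le s_j\le4p_j$. This proves the bounds on $m$ and $\sum s_j$. Since $\pi(j,S)\le p_j$, it also gives
$$\pi(j,S)\le\tau\qquad(S\in\mathcal A,\ j\in S\setminus J).\tag{12}$$

*Residuals.* Thresholding changes $\hat x^S$ by at most $2K\epsilon$ in $\ell_1$ norm. Hence
$$\|\bar x^S-\pi(S)\|_1\le3K\epsilon,\qquad \bar x^S_i>0\ \Rightarrow\ \pi(i,S)>\epsilon.\tag{13}$$
In particular, $\bar x^S$ is supported on $S\cap J$, by (12). The lists of Step 2 are admissible because, for $l\in S\setminus A_{s-1}$,
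$$\pi(l,S)\le\hat x^S_{i_s}+\epsilon\le\pi(i_s,S)+2\epsilon\le3\pi(i_s,S).$$

Condition on the drawn assortment $S'$, and write $A=A_k$ and $e=\pi(A)-\bar x^{S'}$. The frequencies $z$ are independent of $\hat h$. By Lemmas 1(i) and 2,
$$\mathbb EY=\sum_{i\in A}e_iH_{ij}=R_j(\bar x^{S'}).$$
Since $\bar x^{S'}$ vanishes outside $A$, Lemma 1(ii) and (13) give
$$\|e\|_1\le\sum_{i\in A}|\pi(i,S')-\bar x^{S'}_i|+\pi(S'\setminus A,S')=\|\pi(S')-\bar x^{S'}\|_1\le3K\epsilon.$$
On the support of $\bar x^{S'}$ we have $\pi(i,A)>\epsilon$. The only other possible member of $A$ is $j$, in which case $e_j=\pi(j,A)$. With the convention $0/0=0$, it follows that
$$\sum_{i\in A}\frac{e_i^2}{\pi(i,A)}\le\frac{(3K\epsilon)^2}{\epsilon}+3K\epsilon\le12K^2\epsilon.$$
Given $\hat h$, the variance of $Y$ is at most $\epsilon W_k$. By Cauchy–Schwarz, its squared conditional mean is at most $12K^2\epsilon W_k$. Lemma 2 therefore gives $\mathbb EY^2\le39K^2\epsilon s_j$.

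Now $R_j(\bar x^S)=\phi_S^\top\beta$, where $\beta=(p_j,(-H_{ij})_{i\in J})$. Averaging over $S'\sim\mu$ and using (4), we obtain
$$\mathbb E[\phi_S^\top\Sigma^+\phi_{S'}Y]=\phi_S^\top\Sigma^+\Sigma\beta=R_j(\bar x^S),\qquad \mathbb E[(\phi_S^\top\Sigma^+\phi_{S'}Y)^2]\le78K^2(m+1)\epsilon s_j.$$
The batch size in Step 2 then gives (iii) for $\hat R_{S,j}$.

*Repairs.* Suppose $x$ agrees with $\bar x^S$ outside $B$ and $\|x-\bar x^S\|_1\le3K\epsilon$. The expression inside the absolute value in (6) differs from $R_j(x)$ by at most $\xi+3K\epsilon\gamma=2\xi$.

Take in particular the vector $x$ that equals $\pi(S)$ on $B$ and $\bar x^S$ elsewhere. It is nonnegative and meets the norm constraint by (13). Since $0\le H_{ij}\le1$, Lemma 1(i) gives
$$|R_j(x)|\le\sum_{i\in S\setminus B}|\pi(i,S)-\bar x^S_i|\qquad(j\in S).$$
If (6) is infeasible, the right side must exceed $\xi=K\tau$. Then some $i\in S\setminus B$ has $|\pi(i,S)-\bar x^S_i|>\tau$. For this product $\pi(i,S)>\tau$: this is immediate if $\bar x_i^S=0$, and it follows from (13) otherwise.

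By (12), $i\in J$, and by (11), $f'_i\ge\tau/2$. Since $i\notin B$, some pair $(i,j)$ with $j\in S\cap J$ is unmeasured. The repair can therefore be carried out. Each repair measures a new pair, so there are at most $m^2$ of them.

By (11), each product listed in a repair has $\pi(i_s,S)\ge\tau/4$, and each $l\in S\setminus A_{s-1}$ has
$$\pi(l,S)\le\max\{\tau,2f'_l\}\le2f'_{i_s}\le4\pi(i_s,S).$$
Thus the list is admissible. For the chosen pair, Lemma 2 gives $\mathbb E\hat h_i=H_{ij}$ and $\mathbb E\hat h_i^2\le3p_j/\pi(i,S)\le12s_j/\tau$. This proves (iii) for $\hat H_{ij}$.

*New estimates.* A solution $x$ of (6) is supported on $S\cap J$ and has $|R_j(x)|\le5\xi$ there. By Lemma 1(iii), $\|x-\pi(S\cap J)\|_1\le10K\xi/\nu$. By Lemma 1(ii) and (12), $\|\pi(S\cap J)-\pi(S)\|_1\le2K\tau=2\xi$. Hence
$$\|x-\pi(S)\|_1\le12K\xi/\nu=\epsilon/2.$$
Every estimated revenue is now within $\epsilon/2$ of the truth. Rule (7) retains $S^*$ and retains only assortments with gap at most $2\epsilon$. This is (i) for accuracy $\epsilon/2$. □

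### 4.5. Proof of the Performance of NestElim

**4.5.1. Proof of Theorem 1.** There are at most $1+\log_2T$ phases. Since $|\mathcal S|\le(2N)^K$, each phase computes at most $5N^3(2N)^K$ estimates. By Lemma 4(iii) and the choice of $\ell$, the probability that any estimate is inaccurate is at most $1/T$. The periods after the first inaccurate estimate therefore contribute at most one to the regret. Offering a survivor after the last phase contributes at most four.

Consider a phase up to the first inaccurate estimate. Write $\lesssim$ for inequality up to a factor $\mathrm{poly}(K/\nu)\log(2NT)$. Call each singleton period, each measurement in Step 2, and each probe in a repair an *operation*.

Given the past, an operation has expected regret at most $\mathrm{poly}(K/\nu)$. For probes this is Lemma 3. The final $1/\epsilon$ periods of a measurement have gap at most $4\epsilon+3K\epsilon$, by Lemma 1(ii) and (13). The pacing periods before an operation cost at most four.

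By Lemma 4(ii), and because $m^2\le4mL/\tau$, the number of operations is at most
$$N\Big\lceil\frac\ell\tau\Big\rceil+\ell\sum_{j\in J}\Big\lceil\frac{312K^2(m+1)\epsilon s_j}{\xi^2}\Big\rceil+\ell\sum_{i,j\in J}\Big\lceil\frac{48s_j}{\tau\gamma^2}\Big\rceil\ \lesssim\ \frac{N+mL}{\epsilon}.\tag{14}$$
The repairs also offer survivors for at most $m^2\lceil\ell/\tau\rceil$ periods, at a total cost $\lesssim m^2\lesssim mL/\epsilon$.

Pacing provides a second bound. At most $\epsilon T$ operations of the phase begin by period $T$, and every period outside an operation offers a survivor, whose gap is at most $4\epsilon$. The regret of the phase is therefore $\lesssim\epsilon T$.

Combining the two bounds with $m\le\min\{N,4L/\tau\}$, the regret of the phase is
$$\lesssim\min\Big\{\epsilon T,\ \frac N\epsilon+\min\Big\{\frac{NL}\epsilon,\frac{L^2}{\epsilon^2}\Big\}\Big\}\le\sqrt{NT}+\min\big\{\sqrt{NLT},(LT)^{2/3}\big\}.$$
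Summing over phases proves the first claim.

If all other assortments have gap at least $\Delta$, only $S^*$ survives once $4\epsilon<\Delta$. Summing the bound $\lesssim NL/\epsilon$ over the phases with $\epsilon\ge\Delta/4$ proves the second claim. □

**4.5.2. Proof of Theorem 2.** We want to discard unpopular products without offering each one alone. A product may sell poorly in one survivor because the other products intercept its customers, and yet sell well in another. The next lemma limits the number of survivors that must be tried.

**Lemma 5.** *Each family $\mathcal A_j$ has a subfamily $\mathcal F_j$ of size at most $F$ with the following property. If a set $V$ of at most $d$ products is disjoint from $S\setminus\{j\}$ for some $S\in\mathcal A_j$, then the same holds for some $S\in\mathcal F_j$.*

**Proof.** For a monic polynomial $q$ of degree $d$, put $\Phi_S(q)=\prod_{i\in S\setminus\{j\}}q(i)$. This is a polynomial of degree at most $K-1$ in the $d$ free coefficients of $q$. Such polynomials form a space of dimension $F$. Choose $\mathcal F_j$ to index a basis of the span of $\{\Phi_S:S\in\mathcal A_j\}$.

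Given $V$, take $q(t)=t^{d-|V|}\prod_{v\in V}(t-v)$. Then $\Phi_S(q)\ne0$ exactly when $V$ and $S\setminus\{j\}$ are disjoint. If some $\Phi_S$ is nonzero at $q$, so is some basis element. □

The *preliminary screen* is run before Step 1 of each phase. Put $\tau'=\tau/(2F)$. For each product $j$ in some survivor, offer every member of $\mathcal F_j$ for $\lceil\ell/\tau'\rceil$ periods. Make $j$ a candidate for Step 1 only if its purchase frequency is at least $\tau'/2$ in one of these tests. Call these frequencies accurate if they satisfy (10) with $\tau'$ in place of $\tau$. The count of estimates in Section 4.5.1 is large enough to include them.

Suppose that $j$ is not made a candidate. By (11), $\pi(j,S')\le\tau'$ for all $S'\in\mathcal F_j$. Consider a customer who buys $j$ from some $S\in\mathcal A_j$ within $d$ transitions. The products that precede $j$ on her path form a set of size at most $d$ that is disjoint from $S$. By Lemma 5, she also buys $j$ from some member of $\mathcal F_j$. Consequently,
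$$\pi(j,S)\le\sum_{S'\in\mathcal F_j}\pi(j,S')+(1-\eta)^d\le\frac\tau2+\frac{\eta}{48K^2T}\le\tau,$$
where the last step uses $\nu=\eta$ and $\epsilon\ge1/T$. Thus (12) remains true. It is the only property of products outside $J$ used in Lemma 4, so that lemma still holds.

The preliminary screen offers only survivors. It therefore costs $\lesssim F^2N$ and preserves the bound $\lesssim\epsilon T$. Each candidate has $p_j\ge\tau'/4$, so there are at most $8F/(\eta\tau)$ candidates. This number replaces $N$ in the first term of (14). By (1), the regret of a phase is
$$\lesssim\min\{\epsilon T,\ F^2N+F/\epsilon^2\}\le F^2N+F^{1/3}T^{2/3}.$$
Summing over phases proves the theorem. □

## 5. Lower Bounds on Regret

We hide one pair of products whose customers overlap slightly less than those of the other pairs. We adjust arrivals so that the change is visible only when both products are offered. All revenues equal one, and all chains below are acyclic on the products, so $\nu=1$. Unspecified probability goes to state $0$, and unused products are never visited. The constant $c_K$ may decrease from line to line.

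### 5.1. A Testing Lemma

**Lemma 6.** *Let $\theta^0,\theta^1,\dots,\theta^n$ be instances, and let $g_0$ be the gap function under $\theta^0$. Suppose each feasible assortment "touches" at most $k$ of the indices $1,\dots,n$, where $k\le n/4$. Suppose that, for each $u\ge1$:*

a. *assortments that do not touch $u$ have the same choice distribution under $\theta^0$ and $\theta^u$;*

b. *the optimal revenue under $\theta^u$ exceeds that under $\theta^0$ by at least $\Delta$;*

c. *if $S$ touches $u$, the Kullback–Leibler divergence of its choice distribution under $\theta^0$ from that under $\theta^u$ is at most $10\Delta(\Delta+g_0(S))$.*

*If $\Delta^2T\le n/(160k)$, every policy has regret at least $\Delta T/2$ on one of these instances.*

**Proof.** We may assume that the regret under $\theta^0$ is at most $\Delta T$. Let $\mathbb P_u$ be the law of the history under $\theta^u$, and let $T_u$ count the periods whose assortment touches $u$. Then $\sum_u\mathbb E_0T_u\le kT$. By the chain rule,
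$$\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le10k\Delta\cdot2\Delta T\le n/8.$$
The inequalities of Pinsker and Jensen give
$$\frac1n\sum_u\mathbb E_uT_u\le\frac T4+T\sqrt{\frac1{16}}=\frac T2.$$
Choose $u$ with $\mathbb E_uT_u\le T/2$. By (a) and (b), every period that does not touch $u$ costs at least $\Delta$ under $\theta^u$. □

To verify (c), we use $\mathrm{KL}(P\|Q)\le\sum_z(P_z-Q_z)^2/Q_z$.

### 5.2. Proof of Theorem 3(i) and (ii)

Take $a$ *niche* products and $b$ *popular* products, where $\max\{b,4K\}\le a\le N/2$. Put $w=b/(12a)$, fix $\delta\in(0,1/4]$, and let $\Delta=w\delta$. For a niche product $i$ and a popular product $j$, build $\theta^{ij}$ as follows. Within each path below, consecutive products are joined by transitions of probability one.

1. Product $i$ forms a path by itself. The other niche products form $\lceil(a-1)/b\rceil$ paths. The head of each niche path has arrival probability $w$.
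2. Product $j$ forms a path by itself. The other popular products, if any, form one path. The head of each popular path has arrival probability $1/4$.
3. The end of each niche path moves to the head of each popular path with probability $1/4$.
4. Finally, decrease $\rho_{ij}$ by $\delta$ and increase $\lambda_j$ by $\Delta$.

There are at most $3a/b$ niche paths, so the niche arrival probabilities sum to at most $1/4$. Since $\Delta\le1/48$, we have $\lambda_0\ge1/5$. Every niche product is visited with probability $w$. Every popular product is visited with a common probability $v\in[1/4,5/16]$, which does not depend on $i$, $j$, or $\delta$. Hence $\sum_lp_l\le b/12+5b/16<b$. Let $\theta^0$ be any one of these instances with the last modification omitted.

**Part (i).** Let the popular products form one category and all other products the second. Under $\theta^0$, any niche–popular pair has purchase probabilities $w$ and $v-w/4$, and every such pair is optimal. The choice probabilities of feasible assortments do not depend on how the paths were arranged.

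Under $\theta^{ij}$, the two modifications cancel unless $i$ is offered, and they affect no purchase unless $j$ is offered. For $S=\{i,j\}$, they move probability $\Delta$ from no purchase to $j$, with divergence at most $(4+5)\Delta^2$. Say that $S$ touches $(i,j)$ if it contains both products. Lemma 6 then applies with $n=ab$, $k=1$, and
$$\Delta=c_K\min\{\sqrt{ab/T},\ b/a\},$$
where the second term ensures $\delta\le1/4$. The regret is at least
$$c_K\min\{\sqrt{abT},\ bT/a\}.\tag{15}$$
Choose
$$b=\big\lfloor\min\{L,N/2,\sqrt T\}\big\rfloor,\qquad a=\min\big\{\lfloor N/2\rfloor,\ \max\{4K,\lceil(bT)^{1/3}\rceil\}\big\}.$$
Then $a\ge\max\{b,4K\}$, and (15) is at least $c_K\min\{\sqrt{NbT},(bT)^{2/3}\}$. If $L\le\sqrt T$, then $b$ is of order $L$. Otherwise $b$ is of order $\sqrt T$, and both terms are at least of order $T$. This proves (i).

**Part (ii).** Use the same construction and the same formula for $a$, with $b=1$. All paths are single products, and all exit probabilities are at least $3/4$.

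Under $\theta^0$, the popular product $j$ together with $t$ niche products earns $v+3wt/4$. An assortment without $j$ earns at most $1/12$. Hence $j$ with any $K-1$ niche products is optimal. As before, $\theta^{ij}$ changes only the assortments that contain both $i$ and $j$, where it moves probability $\Delta$ from no purchase to $j$. Lemma 6 applies with $n=a$ and $k=K$, and gives the lower bound $c_K\min\{\sqrt{NT},T^{2/3}\}$.

Next, consider the instances without substitution in which a single product $u$ has arrival probability $1/2$ and all others have zero. Let $t_0=\min\{T,\lfloor N/(2K)\rfloor\}$. If nothing sells, a policy offers at most $N/2$ distinct products in $t_0$ periods. Some $u$ is then omitted throughout with probability at least $1/2$. Under the instance for this $u$, nothing sells until $u$ is offered, so the regret is at least $t_0/4$.

The larger of these two bounds is at least $c_K\min\{T,\sqrt{NT},N+T^{2/3}\}$. □

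### 5.3. Proof of Theorem 3(iii)

Popular products can now be offered together, so we use a single path common to all instances. Put
$$a=\lfloor N/2\rfloor,\qquad b=\lfloor\min\{L,N/2\}\rfloor,\qquad w=1/(4a),\qquad q=w/b.$$
Label the popular products $1,\dots,b$, and let $j$ move to $j+1$ with probability $1-q$ for $j<b$. Their arrival probabilities are given by $\omega=(1,q,\dots,q)/4$. Each of the $a$ niche products has arrival probability $w$, and its transition probabilities to the popular products are also $\omega$. This defines $\theta^0$.

A path entering according to $\omega$ visits each popular product with probability $1/4$. It visits at least one of them with probability at most $(1+w)/4$. An assortment with $t$ niche products therefore earns:

- at most $1/4$ if it has no popular product;
- exactly $5/16+3wt/4$ if it has one;
- at most $5/16+3wt/4+5w/16$ if it has several.

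One popular product with any $K-1$ niche products is thus optimal. Any assortment with several popular products has gap at least $7w/16$.

Let $e_j$ be the $j$th unit vector. Put $v_j=e_j-(1-q)e_{j+1}$ for $j<b$, and $v_b=e_b$. For $0<\delta\le q/4$ and $\Delta=w\delta$, obtain $\theta^{ij}$ by subtracting $\delta v_j$ from the transition row of niche product $i$ and adding $\Delta v_j$ to the arrivals. All probabilities remain valid, and $\lambda_0\ge1/4$.

The two changes cancel if $i$ is not offered. The signed mass $v_j$ produces no net purchase if $j$ is not offered. Hence only assortments containing both $i$ and $j$ are affected. In particular, $\sum_lp_l=1/4+5b/16\le L$ in every instance.

If both products are offered, the purchase probability of $j$ rises by $\Delta$. The increase comes from no purchase and from the next offered popular product, if there is one. When $j$ is the only popular product offered, revenue rises by $\Delta$ and the divergence is at most $8\Delta^2$. Otherwise, the two popular products involved have purchase probabilities at least $q/4$ and $q/8$ under $\theta^{ij}$. The divergence is then at most
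$$16\Delta^2/q\le4w\Delta\le10\Delta\,g_0(S).$$

Apply Lemma 6 with $n=ab$, $k=K\min\{b,K\}$, and $\Delta=c_K\sqrt{ab/T}$. The requirement $\delta\le q/4$ reads $\Delta\le1/(64a^2b)$, which holds when $T\ge N^8$ and $c_K\le1/64$. The resulting regret is at least $c_K\sqrt{NLT}$. □

## 6. Conclusion

For a fixed display size and exit probability, we determined the minimax regret of MCC assortment learning at every horizon, up to logarithmic factors, once $N\ge8K$. Both orders discussed by Li et al. (2024) occur. The order $T^{2/3}$ is optimal for $N^{3/2}\le T\le N^3$, and the MNL rate $\sqrt{NT}$ is optimal thereafter. For more patient customers with a fixed nonreturn probability, the long-run price of unknown substitution is the square root of the number of products that a customer would accept.

Three questions remain. The first is the sharp dependence on $K$ and $\nu$. The second is the rate at shorter horizons when $L$ grows. Theorems 1 and 3(i) settle it for worst-case constraints when $L\ge\sqrt N$, but not for every $L$ or for the cardinality constraint. The third is whether comparable guarantees, against an approximate benchmark, can be obtained in time polynomial in $K$.
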